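# TWO-SIDED BURKHOLDER–ROSENTHAL INEQUALITIES AND CRITERIA FOR THE LAW OF THE ITERATED LOGARITHM IN MIXED LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants depending on the exponents, the $r$-th moment of a sum of martingale differences with values in a mixed Lebesgue space $L_{p_1,\dots,p_l}$. Here $l$ is any finite number and $1<p_1,\dots,p_l,r<\infty$. For independent summands, exponents equal to 1 are also allowed. The answer is a sum of intersections of $l+2$ conditional mixed norms, read off from the records of the sequence $2,p_1,\dots,p_l,r$. For $l=1$ it gives the six formulas of Dirksen and of Dirksen–Yaroslavtsev. The same formula holds for Poisson stochastic integrals when all exponents lie in $(1,\infty)$.

For centered i.i.d. summands and $1\le p_j<\infty$, we obtain necessary and sufficient conditions for the bounded Law of the Iterated Logarithm (LIL), in both its norm form and its order form. The conditions involve only the law of one summand. Examples show the exactness of the estimates.

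## 1. Notation. Statement of the problem.

**1.** Let $(X_j,\mu_j)$, $1\le j\le l$, be separable σ-finite measure spaces, and let $1\le p_j<\infty$. For a function $h$ on $X=X_1\times\dots\times X_l$ put

$$|h|_0=|h|,\qquad |h|_j=\Big(\int_{X_j}|h|_{j-1}^{p_j}\,d\mu_j\Big)^{1/p_j}.$$

Thus $|h|_j$ is a function of $x_{j+1},\dots,x_l$, and $\|h\|=|h|_l$ is the norm of the Benedek–Panzone space $L_{\vec p}$ [1]. We write $\|\cdot\|_{>j}$ for the mixed norm in the variables $x_{j+1},\dots,x_l$.

Fix $1\le r<\infty$ and put $\|\eta\|_{r,\Omega}=(\mathbf E\|\eta\|^r)^{1/r}$. Throughout,

$$p_0=2,\qquad p_{l+1}=r,$$

and $X_{l+1}$ is a single point of mass one, so that $|h|_{l+1}=|h|_l$. Random vectors are identified with jointly measurable random fields. Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $l,\vec p,r$.

**2.** Let $\xi_1,\dots,\xi_N$ be martingale differences for a filtration $(\mathcal F_n)$. Put $S=\sum\xi_n$ and $\mathbf E_n=\mathbf E(\cdot\mid\mathcal F_n)$. For real summands and $r\ge2$, the inequalities of Rosenthal [16] and Burkholder [2] state that

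$$\|S\|_{r,\Omega}\asymp\Big\|\Big(\sum\mathbf E_{n-1}\xi_n^2\Big)^{1/2}\Big\|_{r,\Omega}+\Big(\sum\mathbf E|\xi_n|^r\Big)^{1/r}.\tag{1.1}$$

**Our aim is to find the two-sided analogue of (1.1) in the spaces $L_{\vec p}$, and to decide when the LIL holds in them.**

**3.** Our starting point is the paper of Ostrovsky and Sirota [13] on the LIL in $L_{\vec p}$. It rests on the following bound, for centered i.i.d. summands and $r\ge\max p_j\ge2$:

$$\|S\|_{r,\Omega}\le C\,\frac r{\log r}\,\sqrt N\,\big\|(\mathbf E|\xi_1|^r)^{1/r}\big\|.$$

This is only an upper bound, and its right side may be infinite for bounded vectors.

Two-sided estimates are known for one index. Giné and Zinn [7] obtained them in $\ell_p$ by truncating coordinates. Johnson and Schechtman [8] treated scalar sums in rearrangement invariant norms. The case $l=1$, $r=p_1$ is contained in the work of Junge and Xu [9].

Dirksen [5] settled $l=1$ for independent summands and Poisson integrals. His answer has six different forms, one for each ordering of $2,p_1,r$, and he formulated the problem for general Banach spaces. Dirksen and Yaroslavtsev [6] extended the six formulas to martingales.

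In any UMD space, decoupling [12], [17] reduces the martingale problem to independent sums, but does not evaluate them. We know of no analogue of the six formulas for general $l$, where there are $(l+2)!$ orderings.

**4.** Ledoux and Talagrand [10, Chapter 8] reduced the LIL in a separable Banach space to two moment conditions and the boundedness in probability of the normed sums. The last condition is automatic in spaces of type 2, hence when all $p_j\ge2$. In general it is a condition on the sums themselves.

The order form of the LIL, with the supremum over $n$ inside the norm, was studied by Matsak [11], who gave criteria in spaces of $L_p$ type. In Section 4 we claim novelty only for $l\ge2$.

**5. Permutation inequalities.** Let $(Z,\nu)$ be a σ-finite measure space and let $f:Z\to L_{\vec p}$. Put $Y_j=|f|_j$. We write $[Y]_q$ for the norm in $L_q(\nu)$, all other variables being frozen, and define

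$$M_j(f)=\big\|[Y_j]_{p_j}\big\|_{>j},\qquad 0\le j\le l+1.$$

By Fubini's theorem,

$$M_j(f)=\big\|[Y_{j-1}]_{p_j}\big\|_{>j-1},\qquad j\ge1.\tag{1.2}$$

By Minkowski's inequality, for $j\le k$,

$$\big\|[Y_j]_q\big\|_{>j}\le\big\|[Y_k]_q\big\|_{>k}\quad\text{if }q\le p_{j+1},\dots,p_k,\tag{1.3}$$

$$\big\|[Y_j]_q\big\|_{>j}\ge\big\|[Y_k]_q\big\|_{>k}\quad\text{if }q\ge p_{j+1},\dots,p_k.\tag{1.4}$$

We also use two consequences of Hölder's inequality. For $q\le q'$,

$$[W]_q\le[W]_{q'}\ \text{ if }\nu(W\ne0)\le1,\qquad [W]_{q'}\le s+[W]_q\ \text{ if }|W|\le s.\tag{1.5}$$

**6. Maxima and sums.** For $W\ge0$ on $Z$, with decreasing rearrangement $W^*$, put

$$t(W)=\int_0^\infty\min\big(1,\nu(W>s)\big)\,ds=\int_0^1W^*(s)\,ds.$$

This is the norm of $L_1(\nu)+L_\infty(\nu)$. It satisfies:

- $t(W)\le[W]_q$ for all $q\ge1$;
- $\nu(W>t(W))\le1$;
- $\int_AW\,d\nu\le t(W)$ whenever $\nu(A)\le1$.

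Let $\eta_1,\dots,\eta_N$ be independent symmetric vectors in a Banach space, with sum $\Sigma$. Give $Z=\{1,\dots,N\}\times\Omega$ the product of counting measure and $\mathbf P$, and put $W(n,\omega)=\|\eta_n(\omega)\|$. Independence gives

$$\tfrac12t(W^q)\le\mathbf E\max_n\|\eta_n\|^q\le t(W^q).$$

Combine this with Lévy's inequality and with Hoffmann-Jørgensen's inequality in Talagrand's form [10, Theorem 6.20]. We get $t(W)\le4\,\mathbf E\|\Sigma\|$. Moreover, for $q\ge1$ and any $s$ with $\nu(W>s)\le1$,

$$c\,[W1_{W>s}]_q\le\|\Sigma\|_{q,\Omega}\le\frac{Cq}{\log(1+q)}\Big(\mathbf E\|\Sigma\|+s+[W1_{W>s}]_q\Big),\tag{1.6}$$

with absolute constants.

## 2. Main result: the two-sided inequality in mixed Lebesgue spaces.

For an adapted $L_{\vec p}$-valued sequence $\xi=(\xi_n)$ define $l+2$ norms:

$$\mathbf M_j(\xi)=\Big(\mathbf E\,\Big\|\Big(\sum_n\mathbf E_{n-1}|\xi_n|_j^{p_j}\Big)^{1/p_j}\Big\|_{>j}^r\Big)^{1/r},\qquad0\le j\le l+1.\tag{2.1}$$

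The first and the last correspond to the two terms of (1.1). For $0\le i\le l+1$ define two chains of indices through $i$:

$$I_i=\{j\le i:\ p_j=\min(p_j,\dots,p_i)\}\cup\{j\ge i:\ p_j=\max(p_i,\dots,p_j)\},$$

$$J_i=\{j\le i:\ p_j=\max(p_j,\dots,p_i)\}\cup\{j\ge i:\ p_j=\min(p_i,\dots,p_j)\}.$$

To form $I_i$, start at $i$ and collect the record lows to the left and the record highs to the right. For $J_i$, do the opposite. Put

$$\mathbf U(\xi)=\inf_{\xi=\xi^0+\dots+\xi^{l+1}}\ \sum_{i=0}^{l+1}\max_{j\in I_i}\mathbf M_j(\xi^i),\qquad
\mathbf V(\xi)=\max_{0\le k\le l+1}\ \inf_{\xi=\sum_{j\in J_k}\xi^j}\ \sum_{j\in J_k}\mathbf M_j(\xi^j).\tag{2.2}$$

These are the norms of the spaces $\sum_i\bigcap_{j\in I_i}\mathbf M_j$ and $\bigcap_k\sum_{j\in J_k}\mathbf M_j$. The infima run over decompositions into adapted sequences. For martingale differences $\xi$, requiring the pieces to be martingale differences costs at most a factor 2, by centering.

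There is also a formula without infima. For $f$ as in item 5 put $t_j=t(Y_j)$, $0\le j\le l$. This is a function of $x_{j+1},\dots,x_l$. Let

$$H_k=\{Y_{k-1}>t_{k-1},\ Y_k\le t_k\},\qquad D_k=M_k(f1_{H_k}),\qquad0\le k\le l+1.$$

The first condition in $H_k$ is omitted for $k=0$, and the second for $k=l+1$. Define

$$R(f)=\sum_{j=0}^l\|t_j\|_{>j}+\sum_{k=0}^{l+1}D_k.\tag{2.3}$$

Finally, let $\kappa_n(\omega)$ be the conditional law of $\xi_n$ given $\mathcal F_{n-1}$. Let $R_\xi(\omega)$ be the value of (2.3) for

$$Z=\{1,\dots,N\}\times L_{\vec p},\qquad\nu=\sum_n\delta_n\otimes\kappa_n(\omega),\qquad f(n,h)=h.\tag{2.4}$$

For these data, $\mathbf M_j(\xi)=\|M_j(f)\|_{r,\Omega}$.

**Theorem 2.1. Main result.** *Let $\xi_1,\dots,\xi_N$ be martingale differences in $L_r(\Omega;L_{\vec p})$. Suppose that either*

*(a) $1<p_1,\dots,p_l,r<\infty$, or*

*(b) $1\le p_1,\dots,p_l,r<\infty$ and each $\xi_n$ is independent of $\mathcal F_{n-1}$.*

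*Then*

$$\|S\|_{r,\Omega}\asymp\mathbf U(\xi)\asymp\mathbf V(\xi)\asymp\|R_\xi\|_{r,\Omega}.\tag{2.5}$$

*In case (b), the constants in the lower estimates for $S$ do not depend on $r$, and those in the upper estimates are at most $C(\vec p)\,r/\log(1+r)$.*

**Proof.** The first two steps evaluate independent sums. The next two are deterministic, and the last one passes to martingales.

**Step 1. Lemma 2.1.** *Let $B$ be a separable Banach space, and let $\xi_1,\dots,\xi_N$ be independent centered vectors in $L_r(\Omega;L_{\vec p}(B))$. Define $t_j$ and $D_k$ for $f(n,\omega)=\xi_n(\omega)$, starting from $Y_0=\|f\|_B$. Put $e_0(x)=\mathbf E\|S(x)\|_B$. Then*

$$\|S\|_{r,\Omega}\asymp\|e_0\|+\sum_{j=1}^l\|t_j\|_{>j}+\sum_{k=1}^{l+1}D_k.\tag{2.6}$$

*The constants do not depend on $B$, and they depend on $r$ as in case (b).*

**Proof of Lemma 2.1.** Multiplying the summands by independent signs changes $\|S\|_{r,\Omega}$ and $e_0$ by at most a factor 2, and leaves the $Y_j$ unchanged. So assume that the summands are symmetric.

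Put $e_j=\mathbf E|S|_j$ and $d_j=[\,|f1_{H_j}|_j]_{p_j}$, so that $D_j=\|d_j\|_{>j}$. We claim that for $1\le j\le l$ and almost all $x_{j+1},\dots,x_l$,

$$e_j\asymp\|e_{j-1}\|_{L_{p_j}(\mu_j)}+t_j+d_j.\tag{2.7}$$

Freeze these variables and write $p=p_j$. Let

$$S'=\sum_n\xi_n1\{|\xi_n|_j\le t_j\}.$$

By symmetry, $\mathbf E|S'|_{j-1}\le e_{j-1}$ and $\mathbf E|S'|_j\le e_j$. By item 6,

$$\mathbf E|S-S'|_j\le\int Y_j1_{Y_j>t_j}\,d\nu\le t_j\le4e_j.$$

Applying (1.6) to $S'$ with $s=t_j$, we obtain

$$(\mathbf E|S'|_j^p)^{1/p}\le Ce_j,\qquad e_j\le(\mathbf E|S'|_j^p)^{1/p}+t_j.\tag{2.8}$$

Now freeze $x_j$ as well, and apply (1.6) with $s=t_{j-1}\le4e_{j-1}$:

$$c\,[Y_{j-1}1_{H_j}]_p\le(\mathbf E|S'|_{j-1}^p)^{1/p}\le C\big(e_{j-1}+[Y_{j-1}1_{H_j}]_p\big).$$

Take the norm in $L_p(\mu_j)$. Fubini's theorem gives

$$c\,d_j\le(\mathbf E|S'|_j^p)^{1/p}\le C\big(\|e_{j-1}\|_{L_p(\mu_j)}+d_j\big).$$

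Also $\|e_{j-1}\|_{L_p(\mu_j)}\le e_j$ by Minkowski's inequality. Together with (2.8), this proves (2.7).

Iterating (2.7), we find that $e_l$ is equivalent to the right side of (2.6) without $D_{l+1}$. Finally, (1.6) with $q=r$ and $s=t_l$ gives $\|S\|_{r,\Omega}\asymp e_l+D_{l+1}$. Only this last step involves $r$. ∎

**Step 2.** Take $B=\mathbb R$. The argument for (2.8), with $j=0$ and $p=2$, gives

$$e_0\asymp t_0+[Y_01_{Y_0\le t_0}]_2.$$

Hence, for independent centered summands in $L_{\vec p}$,

$$\|S\|_{r,\Omega}\asymp R(f).\tag{2.9}$$

**Step 3. Lemma 2.2.** *Fix $k$, and let $f=\sum_{j\in J_k}f^j$. Put $K=\sum_{j\in J_k}M_j(f^j)$. Then $D_k\le(l+2)K$, and $\|t_k\|_{>k}\le K$ if $k\le l$.*

**Proof of Lemma 2.2.** We use only the inequality $|f|\le\sum|f^j|$. So we may replace $f^j$ by $\min(|f^j|,|f|)$. Write $Y^j_m=|f^j|_m$.

For every $j\in J_k$,

$$\big\|[Y_k^j]_{p_j}\big\|_{>k}\le M_j(f^j).\tag{2.10}$$

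This follows from (1.3) if $j\ge k$, and from (1.4) if $j\le k$. Since $t_k\le\sum_jt(Y_k^j)\le\sum_j[Y_k^j]_{p_j}$, the bound for $t_k$ follows.

Next, $D_k\le\sum_jM_k(f^j1_{H_k})$. The term $j=k$ is at most $M_k(f^k)$.

If $j>k$, then $p_j\le p_k$ and $|f^j1_{H_k}|_k\le\min(t_k,Y_k^j)$. By (1.5) and (2.10),

$$M_k(f^j1_{H_k})\le\|t_k\|_{>k}+M_j(f^j).$$

If $j<k$, then $p_j\ge p_{j+1},\dots,p_k$. The set $H_k$ does not depend on $x_1,\dots,x_{k-1}$, and its sections have $\nu$-measure at most 1. By (1.2), (1.5) and (1.4),

$$M_k(f^j1_{H_k})=\big\|[Y^j_{k-1}1_{H_k}]_{p_k}\big\|_{>k-1}\le\big\|[Y_{k-1}^j]_{p_j}\big\|_{>k-1}\le M_j(f^j).$$

Summing over $j$ completes the proof. ∎

**Step 4.** Call nonnegative functions $\tau_j(z,x_{j+1},\dots,x_l)$, $0\le j\le l$, *admissible thresholds* if, for almost all $x_{j+1},\dots,x_l$,

$$\tau_j\le2t_j,\qquad\nu\{Y_j>\tau_j,\ \lambda<Y_j\le2\lambda\}\le1\quad\text{for all }\lambda>0.\tag{2.11}$$

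They define a partition of $Z\times X$ according to the last level at which the threshold is exceeded:

$$A_i=\{Y_{i-1}>\tau_{i-1}\}\cap\bigcap_{i\le m\le l}\{Y_m\le\tau_m\},\qquad0\le i\le l+1.$$

The first condition is omitted for $i=0$.

**Lemma 2.3.** *For admissible thresholds, $M_j(f1_{A_i})\le4R(f)$ for all $i$ and all $j\in I_i$.*

**Proof of Lemma 2.3.** Put $g=f1_{A_i}$ and $G_m=|g|_m$. For $i\le m\le l$, the condition $Y_m\le\tau_m$ does not involve $x_1,\dots,x_m$. Therefore

$$G_m\le2t_m,\qquad i\le m\le l.\tag{2.12}$$

The part of $g$ on $\{Y_i>t_i\}$ contributes at most $2\|t_i\|_{>i}$ to $M_i$, because the sections of this set have measure at most 1. In particular,

$$M_0(g)\le D_0+2\|t_0\|\qquad\text{when }i=0.$$

*Indices $j\le i$, with $i\ge1$.* Put $q=p_j=\min(p_j,\dots,p_i)$. By (1.3) if $j<i$, and by (1.2) if $j=i$,

$$M_j(g)\le\big\|[G_{i-1}]_q\big\|_{>i-1},\qquad G_{i-1}=Y_{i-1}1_{A_i}.$$

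Split $G_{i-1}$ according to whether $Y_{i-1}\le t_{i-1}$ or not.

On the first part, apply (2.11) with $\lambda=2^{-m}t_{i-1}$, $m\ge1$. Its $L_q(\nu)$-norm is at most $\sum_{m\ge1}2^{1-m}t_{i-1}=2t_{i-1}$.

The second part is supported on a set of measure at most 1. By (1.5) we may raise the exponent from $q$ to $p_i$. By (1.2), its contribution is then at most

$$M_i\big(g1_{Y_{i-1}>t_{i-1}}\big)\le D_i+2\|t_i\|_{>i},$$

the last term being absent for $i=l+1$. Thus

$$M_j(g)\le2\|t_{i-1}\|_{>i-1}+D_i+2\|t_i\|_{>i}.\tag{2.13}$$

*Indices $j>i$.* Let $j<j'$ be consecutive elements of $I_i$, with $j\ge i$. Then $p_m<p_j\le p_{j'}$ for $j<m<j'$. Using (1.2), then (2.12) and (1.5), and finally (1.4), we get

$$M_{j'}(g)=\big\|[G_{j'-1}]_{p_{j'}}\big\|_{>j'-1}\le2\|t_{j'-1}\|_{>j'-1}+\big\|[G_{j'-1}]_{p_j}\big\|_{>j'-1}\le2\|t_{j'-1}\|_{>j'-1}+M_j(g).$$

Start from the bound for $M_i(g)$ and iterate along the chain. ∎

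We need thresholds that do not look into the future. The following choice is in the spirit of Davis' decomposition [4]. Suppose that each $z\in Z$ has a time $s(z)$, and put

$$\tau_j(z)=2\,t_j^{[s(z)]},\qquad t_j^{[s]}=t\big(Y_j1_{\{s(\cdot)\le s\}}\big).\tag{2.14}$$

These thresholds are admissible. Indeed, on the set in (2.11) we have $t_j^{[s(z)]}<\lambda<Y_j$. The times $s$ with $t_j^{[s]}<\lambda$ form an initial interval. For each of them, $\nu\{Y_j>\lambda,\ s(\cdot)\le s\}\le1$. Monotone convergence gives (2.11).

**Step 5.** In case (a), $L_{\vec p}$ is a UMD space. We use the decoupling theorem of Hitczenko and McConnell ([12]; see [3, (1.3)]). It states that for martingale differences in a UMD space and $1<r<\infty$,

$$\mathbf E\|S\|^r\asymp\mathbf E\int\Big\|\sum_nh_n\Big\|^r\prod_n\kappa_n(\omega,dh_n).$$

In case (b) the two sides are equal. The laws $\kappa_n(\omega)$ are centered. Applying (2.9) for each $\omega$, we obtain

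$$\|S\|_{r,\Omega}\asymp\|R_\xi\|_{r,\Omega}.$$

It remains to prove that

$$c\,\|R_\xi\|_{r,\Omega}\le\mathbf V(\xi)\le\mathbf U(\xi)\le C\,\|R_\xi\|_{r,\Omega},\tag{2.15}$$

with constants depending only on $l$.

*First inequality.* Fix $k$ and an adapted decomposition $\xi=\sum_{j\in J_k}\xi^j$. Apply Lemma 2.2, for each $\omega$, to the joint conditional laws of the pieces. The quantities $t_k$ and $D_k$ depend only on the conditional laws of their sum. Take norms in $L_r(\Omega)$, pass to the infimum, and sum over $k$.

*Second inequality.* Every $I_i$ meets every $J_k$. If $i\le k$, an index at which $p_j$ is largest on $[i,k]$ belongs to both chains. If $i>k$, an index at which $p_j$ is smallest on $[k,i]$ belongs to both. Given $k$ and a decomposition $\xi=\sum_i\xi^i$, assign each $\xi^i$ to an index in $I_i\cap J_k$. This gives $\mathbf V\le\mathbf U$.

*Third inequality.* Use the data (2.4) and the thresholds (2.14), with $s(n,h)=n$. Explicitly,

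$$\tau_{j,n}=2\int_0^\infty\min\Big(1,\sum_{m\le n}\mathbf P\big(|\xi_m|_j>u\mid\mathcal F_{m-1}\big)\Big)\,du.$$

These thresholds are $\mathcal F_{n-1}$-measurable. Hence the pieces $\xi_n^i=\xi_n1_{A_i}(n,\xi_n,\cdot)$ are adapted, and $\mathbf M_j(\xi^i)=\|M_j(f1_{A_i})\|_{r,\Omega}$. Lemma 2.3 gives

$$\mathbf M_j(\xi^i)\le4\|R_\xi\|_{r,\Omega},\qquad j\in I_i.$$

This proves (2.15) and Theorem 2.1. ∎

**Examples 2.1.** For $l=1$, the chains give the six formulas of [5], [6]. For instance:

- if $2<r<p_1$, the norm is that of $\mathbf M_0\cap(\mathbf M_1+\mathbf M_2)$;
- if $r<2<p_1$, it is that of $(\mathbf M_0\cap\mathbf M_1)+\mathbf M_2$.

For $l=2$, here are four of the twenty-four cases.

| Ordering | Space |
|---|---|
| $2<p_1<p_2<r$ | $\mathbf M_0\cap\mathbf M_1\cap\mathbf M_2\cap\mathbf M_3$ |
| $p_1<2<p_2<r$ | $(\mathbf M_0+\mathbf M_1)\cap\mathbf M_2\cap\mathbf M_3$ |
| $p_2<2<p_1<r$ | $(\mathbf M_0+\mathbf M_2)\cap(\mathbf M_1+\mathbf M_2)\cap\mathbf M_3$ |
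| $p_2<2<r<p_1$ | $(\mathbf M_0\cap\mathbf M_1)+(\mathbf M_2\cap\mathbf M_3)$ |

**Remark 2.1.** The upper estimates for martingales remain true when some exponents equal 1. They need only one side of the decoupling inequality, and that side holds in all the spaces $L_{\vec p}$ by Cox and Veraar [3].

## 3. Poisson integrals in mixed Lebesgue spaces.

Let $\widetilde\Pi$ be a compensated Poisson random measure on $Z=\mathbb R_+\times U$, relative to a filtration $(\mathcal F_s)$. Its intensity is $\nu=ds\times\rho$, with $\rho$ σ-finite. A simple predictable process is a finite sum of terms $1_A1_{(s,s']\times K}\,h$, where $A\in\mathcal F_s$, $\rho(K)<\infty$ and $h\in L_{\vec p}$.

Put $\mathbf M_j(F)=\|M_j(F(\omega))\|_{r,\Omega}$. Define $\mathbf U(F)$ and $\mathbf V(F)$ by (2.2), with decompositions into predictable processes.

**Theorem 3.1.** *Let $1<p_1,\dots,p_l,r<\infty$. For every simple predictable $F$,*

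$$\Big\|\int F\,d\widetilde\Pi\Big\|_{r,\Omega}\asymp\mathbf U(F)\asymp\mathbf V(F)\asymp\|R(F(\omega))\|_{r,\Omega}.\tag{3.1}$$

**Proof.** First let $F=f$ be deterministic, with support $Z_0$ of finite measure. For $N>\nu(Z_0)$ take $N$ i.i.d. vectors. Each equals $\pm f(z)$, with a random sign, where $z$ has the sub-probability law $\nu|_{Z_0}/N$. With the remaining probability it equals zero.

The functional (2.3) for these vectors equals $R(f)$. As $N\to\infty$, their sum converges in law, with all moments, to $\Sigma-\Sigma'$. Here $\Sigma$ and $\Sigma'$ are independent compensated Poisson integrals of $f$ with intensity $\nu/2$.

The integral $\int f\,d\widetilde\Pi$ has the law of $\Sigma+\Sigma'$. The $L_r$-norms of $\Sigma\pm\Sigma'$ both lie between $\|\Sigma\|_{r,\Omega}$ and $2\|\Sigma\|_{r,\Omega}$. So (2.9) gives

$$\Big\|\int f\,d\widetilde\Pi\Big\|_{r,\Omega}\asymp R(f).$$

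For random $F$, decoupling in UMD spaces [5, (1.4)] allows us to replace $\widetilde\Pi$ by a copy independent of $F$. This proves the equivalence of the outer terms in (3.1).

The proof of (2.15) applies unchanged. The processes $t_j^{[s]}$ in (2.14) are adapted and continuous in $s$, so the pieces $F1_{A_i}$ are predictable. ∎

## 4. Criteria for the LIL in mixed Lebesgue spaces.

**0. Additional notation.** In this section $1\le p_j<\infty$. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., Bochner integrable and centered in $L_{\vec p}$. Put $S_n=\xi_1+\dots+\xi_n$, and take the norming of [13]:

$$a_n=\big(n\log\log(n+e^e-1)\big)^{1/2}.$$

The maximal functions for the norm form and the order form of the LIL are

$$\Theta=\sup_n\frac{\|S_n\|}{a_n},\qquad\Theta^\circ=\Big\|\sup_n\frac{|S_n|}{a_n}\Big\|.$$

Put

$$\sigma(x)=(\mathbf E\,\xi(x)^2)^{1/2},\qquad\psi(u)=\frac{u^2}{\log\log(u+e^e)},\qquad\|Y\|_\psi=\inf\{s>0:\ \mathbf E\psi(Y/s)\le1\}.$$

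We use the quantities in (2.3) for two choices of data.

- For $Z=\Omega$, $\nu=n\mathbf P$ and $f=\xi$, we denote them by $t_j^{(n)}$ and $D_k^{(n)}$. Note that $t_j^{(n)}\asymp\mathbf E\max_{m\le n}|\xi_m|_j$.
- For $Z=\mathbb N\times\Omega$, with counting measure on $\mathbb N$, and $f(n,\omega)=\xi(\omega)/a_n$, we denote them by $t_j^\circ$ and $D_k^\circ$.

All of them are determined by the law of $\xi$.

**Theorem 4.1.** *We have $\Theta<\infty$ almost surely if and only if $\xi$ has a weak second moment, $\mathbf E\psi(\|\xi\|)<\infty$, and*

$$\sup_n\frac1{a_n}\Big(\sum_{j=0}^l\|t_j^{(n)}\|_{>j}+\sum_{0\le k\le l,\ p_k=2}D_k^{(n)}\Big)<\infty.\tag{4.1}$$

**Theorem 4.2.** *Put*

$$K(\xi)=\|\sigma\|+\sum_{j=1}^l\big\|\,\|\,|\xi|_j\,\|_\psi\big\|_{>j}+\sum_{1\le k\le l,\ p_k=2}D_k^\circ.\tag{4.2}$$

*Then $\Theta^\circ<\infty$ almost surely if and only if $K(\xi)<\infty$. Moreover $\mathbf E\,\Theta^\circ\asymp K(\xi)$, and for every $r\ge1$,*

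$$\|\Theta^\circ\|_{r,\Omega}\asymp K(\xi)+\Big\|\sup_n\frac{\|\xi_n\|}{a_n}\Big\|_{r,\Omega}.\tag{4.3}$$

Suppose that none of $p_1,\dots,p_l$ equals 2. Then the criterion of Theorem 4.2 says that $l+1$ mixed norms of the field $\xi(x,\omega)$ are finite, one for each position at which $\omega$ can be inserted among $x_1,\dots,x_l$. The norm in $\omega$ is that of $L_2$ at the innermost position, and $\|\cdot\|_\psi$ at all the others.

**1. Auxiliary estimates.** Let $\alpha(u)=\#\{n:a_n<u\}$. Then $\alpha(u)=0$ for $u\le1$, and $\alpha(u)\asymp\psi(u)$ for $u>1$. Consequently, for $\lambda\ge1$ and $\varepsilon>0$,

$$\alpha(\lambda u)\le C\lambda^2(1+\alpha(u)),\qquad\alpha(u/\lambda)\le C_\varepsilon\lambda^{\varepsilon-2}\alpha(u).\tag{4.4}$$

Let $Y\ge0$ be a random variable. Put $W(n,\omega)=Y(\omega)/a_n$ and $t=t(W)$. Then $\nu(W>s)=\mathbf E\alpha(Y/s)$, and this is at most 1 at $s=t$. If $0<t<\infty$, then (4.4) gives

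$$\nu(W>t/\lambda)\le C\lambda^2,\qquad\nu(W>\lambda t)\le C_\varepsilon\lambda^{\varepsilon-2}.$$

Integrating, we obtain

$$[W1_{W>t}]_q\le C_qt\quad(q<2),\qquad[W1_{W\le t}]_q\le C_qt\quad(q>2).\tag{4.5}$$

We also have

$$t\asymp\|Y\|_\psi.\tag{4.6}$$

Indeed, for $s=\|Y\|_\psi$, (4.4) gives $\nu(W>\lambda s)\le C\lambda^{-3/2}$, whence $t\le Cs$. Conversely, $\mathbf E\psi(Y/t)\le C(1+\mathbf E\alpha(Y/t))\le2C$, and $\psi(u/\lambda)\le C\psi(u)/\lambda$.

We next recall that each maximal function is integrable as soon as it is almost surely finite; this goes back to Pisier [15]. Put

$$u_n=(a_m^{-1}1_{m\ge n})_{m\le N}\in\ell_\infty^N,\qquad\|u_n\|_\infty=1/a_n.$$

The maxima over $n\le N$ are the norms of $\sum_{n\le N}\xi_nu_n$ in $\ell_\infty^N(L_{\vec p})$ and in $L_{\vec p}(\ell_\infty^N)$, respectively.

If either maximal function is finite almost surely, so is $\sup_n\|\xi_n\|/a_n$. By the Borel–Cantelli lemma and (4.4), this supremum is integrable. For symmetric $\xi$, Hoffmann-Jørgensen's inequality [10, Proposition 6.8] then gives integrability of the maximal function. The general case follows by symmetrization and Jensen's inequality.

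**2. Proof of Theorem 4.1.** By the theorem of Ledoux and Talagrand [10, Theorem 8.6], $\Theta<\infty$ almost surely if and only if the two stated moment conditions hold and $S_n/a_n$ is bounded in probability. By the integrability just recalled, the last condition may be replaced by $\mathbf E\|S_n\|=O(a_n)$.

By (2.9) with $r=1$, this is (4.1) with all the terms $D_k^{(n)}$, $0\le k\le l$, included. The term $D_{l+1}^{(n)}$ is at most $t_l^{(n)}$. It remains to show that the terms with $p=p_k\ne2$ are $O(a_n)$ whenever all $\|t_j^{(n)}\|_{>j}$ are.

The decreasing rearrangement of $|\xi|_j$ with respect to $\mathbf P$ is at most $t_j^{(n)}$ at the point $1/n$. If $p<2$, split $(0,1/n)$ into dyadic intervals and use (1.2):

$$D_k^{(n)}\le\sum_{m\ge1}2^{-m/p}\big\|t_{k-1}^{(2^mn)}\big\|_{>k-1}\le C\sum_{m\ge1}2^{-m/p}a_{2^mn}\le Ca_n.$$

If $p>2$, split $(1/n,1)$ instead. With $n_m=\lceil2^{-m}n\rceil$,

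$$D_k^{(n)}\le\|t_k^{(n)}\|_{>k}+\sum_{0\le m<\log_2n}2^{m/p}\|t_k^{(n_m)}\|_{>k}\le Ca_n\sum_{m\ge0}2^{m/p-m/2}\le Ca_n.$$

This completes the proof. ∎

**3. Proof of Theorem 4.2.** Apply Lemma 2.1 with $B=\ell_\infty^N$ and $r=1$ to the summands $\xi_nu_n$. Denote the resulting quantities by $e_0^N$, $t_j^N$ and $D_k^N$. As $N\to\infty$,

$$t_j^N\uparrow t_j^\circ,\qquad e_0^N(x)\uparrow\mathbf E\sup_n\frac{|S_n(x)|}{a_n}\asymp\sigma(x).$$

In the last equivalence, the upper bound is the scalar maximal inequality of [15]. The lower bound is the Hartman–Wintner theorem together with Strassen's converse. Also $t_0^\circ\le C\sigma$, by (4.6).

If $\|\sigma\|$ or one of the $\|t_j^\circ\|_{>j}$ is infinite, then $\mathbf E\,\Theta^\circ=\infty=K(\xi)$. Suppose that all are finite.

Compare $D_k^N$ with the part of $D_k^\circ$ coming from $n\le N$. Their defining sets differ only on

$$\{t_{k-1}^N<Y_{k-1}\le t_{k-1}^\circ\}\quad\text{and}\quad\{t_k^N<Y_k\le t_k^\circ\}.$$

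Within $\{n\le N\}$, the sections of these two sets have measure at most 1. So the two quantities differ by at most $\|t_{k-1}^\circ\|_{>k-1}+\|t_k^\circ\|_{>k}$. Monotone convergence now gives

$$\mathbf E\,\Theta^\circ\asymp\|\sigma\|+\sum_{j=1}^l\|t_j^\circ\|_{>j}+\sum_{k=1}^lD_k^\circ.$$

By (4.5) and (1.2),

$$D_k^\circ\le C\|t_{k-1}^\circ\|_{>k-1}\ \text{ if }p_k<2,\qquad D_k^\circ\le C\|t_k^\circ\|_{>k}\ \text{ if }p_k>2.$$

With (4.6), this proves $\mathbf E\,\Theta^\circ\asymp K(\xi)$. The criterion follows from the integrability statement in item 1. Formula (4.3) follows from the inequalities of Lévy and Hoffmann-Jørgensen for the same summands. ∎

**Example 4.1.** The conditions at intermediate positions cannot be dropped. Let $l=2$, with counting measures and $p_2<2<p_1$. Choose $1<\gamma<2/p_2$.

Pick $m$ with probability $\pi_m=cm^{-\gamma}$, and then pick $z$ uniformly from $\{1,\dots,n_m\}$. Let $\xi$ be the coordinate vector at $(z,m)$, with a random sign. Then $\|\xi\|=1$, and

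$$\|\sigma\|^{p_2}=\sum_m\big(\pi_m^{1/2}n_m^{1/p_1-1/2}\big)^{p_2}<\infty$$

if $n_m$ grows fast enough. However, $t_1^{(n)}(m)=\min(1,n\pi_m)$, so $\|t_1^{(n)}\|_{>1}\ge cn^{1/(\gamma p_2)}$. Condition (4.1) fails, and therefore both forms of the LIL fail.

## 5. Concluding remarks.

**A. Exactness of the chains.** The chains describe all upper estimates of Rosenthal type that can be formed from the norms (2.1).

**Theorem 5.1.** *Let $1\le p_j,r<\infty$, and suppose that every $L_{p_j}(\mu_j)$, $1\le j\le l$, is infinite dimensional. Let $\Gamma\subset\{0,\dots,l+1\}$ be nonempty. The inequality*

$$\|S\|_{r,\Omega}\le C\max_{j\in\Gamma}\mathbf M_j(\xi)$$

*holds for all finite sequences of independent centered vectors if and only if $\Gamma$ meets every chain $J_k$.*

**Proof.** Sufficiency follows from $\|S\|_{r,\Omega}\le C\,\mathbf V(\xi)$.

Suppose that $\Gamma\cap J_k=\emptyset$. For a large integer $L$, put $w_m=L^{|m-k|+1}$ if $m\in J_k$, and $w_m=0$ otherwise. Define $\lambda_0\le\dots\le\lambda_l$ by

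$$\log_2\lambda_j=\sum_{m=k}^jw_m\quad(j\ge k),\qquad\log_2\lambda_j=-\sum_{m=j+1}^kw_m\quad(j<k).$$

In each $L_{p_j}(\mu_j)$ choose $n_j=\lambda_j/\lambda_{j-1}$ disjointly supported normalized indicators. Take $N\ge\lambda_l$ i.i.d. summands. With probability $\lambda_l/N$, a summand is a uniformly chosen tensor product of these indicators, with a random sign. Otherwise it is zero.

Each nonzero section of $Y_j$ is a multiple of the indicator of a set of $\nu$-measure $\lambda_j$. Since $\lambda_j<1$ for $j<k$ and $\lambda_j>1$ for $j\ge k$, the support of $f$ lies in $H_k$. Thus $D_k=M_k$, and $\|S\|_{r,\Omega}\ge cM_k$ by (2.9).

Write $\theta_j=1/p_j$. Direct computation gives

$$M_j=\lambda_j^{\theta_j}\prod_{j<m\le l}n_m^{\theta_m}\quad(j\le l),\qquad M_{l+1}=\lambda_l^{\theta_{l+1}}.$$

Hence $M_{j+1}/M_j=\lambda_j^{\theta_{j+1}-\theta_j}$. Summation by parts yields

$$\log_2\frac{M_j}{M_k}=\sum_{k\le m<j}(\theta_j-\theta_m)w_m\quad(j>k),\qquad\log_2\frac{M_j}{M_k}=\sum_{j<m\le k}(\theta_m-\theta_j)w_m\quad(j<k).$$

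Let $j\notin J_k$. The highest power of $L$ comes from the element $m$ of $J_k$ in the range of summation that is nearest to $j$. By the definition of $J_k$, we have $p_m<p_j$ in the first sum and $p_m>p_j$ in the second. The leading coefficient is therefore negative. So $M_j/M_k\to0$ as $L\to\infty$ for every $j\in\Gamma$, and the inequality fails. ∎

These examples suggested the form of (2.2). On them the moment is a piecewise monomial function, and (2.2) is analogous to the max–min representation of piecewise linear functions [14].

**B. Sobolev, Besov and Triebel–Lizorkin spaces.** Theorems 2.1 and 3.1 apply to any space that embeds isomorphically in some $L_{\vec p}$ with admissible exponents. One applies the formulas to the images of the summands.

For the mixed Sobolev spaces of [13], take the function together with its derivatives. For $B^s_{p,q}$ and $F^s_{p,q}$ with $1<p,q<\infty$, take the weighted Littlewood–Paley pieces, which lie in $\ell_q(L_p)$ and $L_p(\ell_q)$ respectively. Both are cases of $l=2$.

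**C. Exponential tails.** Suppose that $\mathbf P(\|\xi\|>u)\le Ce^{-u^\beta}$ with $0<\beta\le1$. Then $\sup_n\|\xi_n\|/a_n$ has a tail bound of the same form. Suppose also that the criterion of Theorem 4.1 holds. Apply Talagrand's Orlicz norm version of Hoffmann-Jørgensen's inequality [10, Theorem 6.21] to the summands $\xi_nu_n$. It gives

$$\mathbf P(\|\xi\|>u)\le\mathbf P(\Theta>u)\le C'\exp(-c'u^\beta),$$

with $C',c'>0$ depending on the law of $\xi$. The same holds for $\Theta^\circ$ under the criterion of Theorem 4.2.

**D. What is not covered.** Our constants depend on $l$, and we have not determined their optimal growth. All exponents are finite, so the spaces $C(T,L_p)$ of [13] are not included. The criteria of Section 4 are proved only for i.i.d. summands.
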